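# Markov equilibria of continuous-time stochastic games on the finite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** We treat nonzero-sum continuous-time stochastic games on a finite horizon, with finitely many players, states and actions. Three results are proved: (a) if the transition and reward rates are constant in time, or more generally piecewise analytic, then a Markov perfect equilibrium exists; (b) there is a two-player game with infinitely differentiable rates and no Markov equilibrium; and (c) there is a three-player game with constant rates and one expected-cost constraint, satisfying the Slater condition uniformly, which has no constrained Markov equilibrium. The proof of (a) combines Kakutani's theorem, resolution of singularities, and known transfer results for Hardy fields.

**Keywords.** Continuous-time stochastic game, finite horizon, Markov perfect equilibrium, constrained equilibrium, Hardy field.

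**Mathematics Subject Classification.** 91A15, 90C40, 60J27, 34A60

## 1 Introduction

The subject of this paper is a continuous-time Markov chain controlled on a finite horizon by several players, each with an expected total reward of their own.

For a single controller the theory is well developed. Miller [15] solved the unconstrained problem with finitely many states and actions. Guo, Huang and Zhang [9], whose paper is our starting point, treated nonhomogeneous models with Borel spaces and finitely many constraints. Under growth, continuity and compactness conditions, they proved that the occupation measures form a compact convex set, and deduced that an optimal Markov policy exists. It is natural to ask what remains of this conclusion when there are several controllers.

Zero-sum games on a finite horizon are covered by [19, 7]. Discounted nonzero-sum games with constant data have stationary equilibria; see [8, 17]. For nonzero-sum games on a finite horizon, Levy [13] obtained approximate Markov equilibria, and exact equilibria with a public correlating signal. The counterexample to exact uncorrelated equilibria offered in [13] was later withdrawn. Its replacement [14] needs data that are continuous but very irregular in time, so it does not decide the basic case of constant data. For two players, an existence result based on a compact topology on the Markov strategies is stated in [18]. We do not use it. Our Theorem 5.2 shows that, even for two players, any existence proof must use more than smoothness of the data in time.

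The difficulty is that players randomize independently, and independence is lost in weak limits. If two players switch rapidly and in step between two actions, the limit of their occupation measures is correlated. Thus the compactness in [9] does not yield an equilibrium. Equivalently, the dynamic programming equations form a differential inclusion whose right-hand side is neither convex-valued nor lower semicontinuous.

Our contributions are the following.

1. Every finite game with piecewise analytic data has a Markov perfect equilibrium, which is continuously differentiable in time outside a closed countable set (Theorem 5.1). This includes all finite games with constant data. No genericity, additivity or uniqueness condition is imposed.
2. Analytic data cannot be replaced by $C^\infty$ data, even with two players, three states and two actions (Theorem 5.2). This strengthens the counterexample of [14].
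3. The constrained existence theorem of [9] does not extend to games, even with constant data, three players, two states and one constraint satisfying a uniform Slater condition (Theorem 5.3). This contrasts with finite discounted games in discrete time [1].

For the first result, we solve the equilibrium equations in an abstract ordered differential field. The work of Aschenbrenner, van den Dries and van der Hoeven [2, 3, 12] then supplies a solution made of nonoscillating functions. Ordered fields of series were used for discounted games in [5], and ordered fields of rational functions for linear complementarity systems in [10]. The new step here is the fixed point construction of Section 4. It may be viewed as a multidimensional relative of the intermediate value theorem for differential polynomials in [11].

Section 2 describes the game, and Section 3 collects preliminary facts. Local solutions are constructed in Section 4. Section 5 contains the three main theorems, and Section 6 concludes.

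## 2 The game problem

Fix a horizon $T\in(0,\infty)$ and players $i=1,\dots,n$. The model is
$$\mathbb G:=\{S,\ (A_i(x)),\ q(y|t,x,a),\ (r_i(t,x,a),g_i(x))_{i=1}^n\},\tag{2.1}$$
with the following components.

(a) $S$ is a finite state space.

(b) $A_i(x)$ is the finite nonempty action set of player $i$ in state $x$. We put $A(x):=\prod_iA_i(x)$.

(c) The transition rates $q(y|t,x,a)$, $a\in A(x)$, are bounded and Borel in $t$. They are nonnegative for $y\ne x$ and sum to zero over $y$.

(d) The reward rates $r_i$ are bounded and Borel in $t$, and $g_i$ is the terminal reward of player $i$.

Let $\xi_t$ be the state process. As in [9, Definition 2.1], a policy of player $i$ is a predictable stochastic kernel $\pi_i$ concentrated on $A_i(\xi_{t-})$. It may depend on the whole history of the state. It is *Markov* if it depends only on $(t,\xi_{t-})$.

Given a profile $\pi=(\pi_1,\dots,\pi_n)$, the product kernel is a policy for the decision process with action sets $A(x)$. We denote it by $\pi$ as well. Together with an initial distribution $\gamma$ it determines a law $P^\pi_\gamma$; see [9, Section 2]. Player $i$ maximizes
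$$V_i(\pi):=\mathbb E^\pi_\gamma\Big[\int_0^T\sum_a r_i(t,\xi_t,a)\,\pi(a|e,t)\,dt+g_i(\xi_T)\Big],\tag{2.2}$$
where $e$ denotes the sample point.

**Definition 2.1.** A profile $\phi$ of Markov policies is a *Markov equilibrium* for $\gamma$ if
$$V_i(\phi)\ge V_i(\pi_i,\phi_{-i})$$
for every player $i$ and every policy $\pi_i$. It is *Markov perfect* if, for every $t<T$ and $x\in S$, it is an equilibrium of the game on $[t,T]$ started from $x$.

Suppose now that one player $j$ also has a cost $C(\pi)$ of the form (2.2), and must keep it at most $d$.

**Definition 2.2.** A Markov profile $\phi$ is a *constrained Markov equilibrium* for $\gamma$ if $C(\phi)\le d$ and no player has a profitable deviation, the deviations of player $j$ being restricted to those with $C(\pi_j,\phi_{-j})\le d$. The *uniform Slater condition* holds if some policy $\pi_j$ satisfies $\sup_{\pi_{-j}}C(\pi_j,\pi_{-j})<d$.

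## 3 Preliminaries

The existence theorem needs one condition.

**Assumption 3.1.** There is a finite partition $0=t_0<\dots<t_m=T$ such that, on each $(t_{k-1},t_k)$, the functions $q(y|\cdot,x,a)$ and $r_i(\cdot,x,a)$ agree with functions that are real analytic on a neighborhood of $[t_{k-1},t_k]$.

From now on $\tau:=T-t$ is the remaining time, and a prime denotes $d/d\tau$. Let $U$ be the product, over all $x$ and $i$, of the simplices of probability vectors on $A_i(x)$. We identify a Markov profile with a Borel function $u:[0,T]\to U$ of $\tau$.

For $w\in\mathbb R^S$, put
$$h_i(\tau,x,w,a):=r_i(T-\tau,x,a)+\sum_yq(y|T-\tau,x,a)\,w(y),$$
and extend $h_i$ multilinearly to profiles of mixed actions. The equilibrium equations are
$$v_i'(\tau,x)=h_i\big(\tau,x,v_i(\tau),u(\tau,x)\big),\qquad v_i(0,x)=g_i(x),\tag{3.1}$$
$$h_i\big(\tau,x,v_i(\tau),u(\tau,x)\big)\ge h_i\big(\tau,x,v_i(\tau),(a_i,u_{-i}(\tau,x))\big)\quad\forall\,a_i\in A_i(x).\tag{3.2}$$
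For a given $u$, the linear equation (3.1) has a unique absolutely continuous solution.

**Lemma 3.1.** Let $u$ be a Markov profile, and let $v$ solve (3.1).

(a) If (3.2) holds for all $i$, all $x$ and almost all $\tau$, then $u$ is a Markov perfect equilibrium.

(b) Suppose that $u_i$ is a best response to $u_{-i}$ for $\gamma$, and that $\gamma(x)>0$ whenever $|A_i(x)|>1$. Then (3.2) holds for this $i$, all $x$ and almost all $\tau$.

*Proof.* Fix $i$. The equation
$$w'(\tau,x)=\max_{a_i}h_i\big(\tau,x,w(\tau),(a_i,u_{-i}(\tau,x))\big),\qquad w(0,x)=g_i(x),$$
has a unique absolutely continuous solution, because its right-hand side is uniformly Lipschitz in $w$. Let $\Delta(\tau,x,a_i)\ge0$ be the amount by which $a_i$ falls short of the maximum. Dynkin's formula [9, Lemma 3.3(a)] gives, for every policy $\pi_i$,
$$V_i(\pi_i,u_{-i})=\sum_x\gamma(x)w(T,x)-\mathbb E_\gamma^{\pi_i,u_{-i}}\int_0^T\sum_{a_i}\Delta(T-t,\xi_t,a_i)\,\pi_i(a_i|e,t)\,dt .$$
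A measurable choice of maximizers makes the last term zero. Hence a policy is a best response exactly when this term vanishes.

In (a), uniqueness gives $v_i=w$, so the term vanishes for $u_i$. The same argument applies from any starting time and state.

In (b), each state with $\gamma(x)>0$ has positive probability at all times, because the rates are bounded. Thus $u_i(\tau,x)$ is concentrated on maximizers for all $x$ and almost all $\tau$. It follows that $w$ solves (3.1), so $w=v_i$, and (3.2) holds. □

We next recall some notions from [2]. Let $K$ be an ordered field and $O\subset K$ a convex subring containing $1$. Write $f\preceq g$ if $f\in gO$. Write $f\prec g$ if $f\preceq g$ holds and $g\preceq f$ does not. The field $K$, equipped with $O$ and a derivation $D$, is a *pre-$H$-field* if

**(P1)** $Df>0$ whenever $f$ exceeds every element of $O$;

**(P2)** $Df\prec Dg/g$ whenever $f\preceq1$ and $0\ne g\prec1$.

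Extensions of pre-$H$-fields are required to respect the order, the relation $\preceq$ and the derivation.

A *Hardy field* is a field of germs of $C^1$ real functions at $s=+\infty$ that is closed under $D=d/ds$. Ordered by eventual sign, and with $O$ the ring of bounded germs, it is a pre-$H$-field. We use the variable $\tau=1/s$, so that germs are taken at $\tau=0+$ and $D=-\tau^2\,d/d\tau$.

Let $\mathcal C$ be the ring of convergent real power series in $\tau$. Its fraction field $\mathcal M$ is a Hardy field. A *differential polynomial* over $\mathcal M$ is a polynomial, with coefficients in $\mathcal M$, in finitely many unknowns and their derivatives.

**Lemma 3.2.** Consider a finite system of conditions $P=0$ or $P\ge0$, where each $P$ is a differential polynomial over $\mathcal M$. If the system has a solution in a pre-$H$-field extension of $\mathcal M$, then it has a solution in a Hardy field containing $\mathcal M$.

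*Proof.* This follows from known results on *$H$-closed fields*, that is, Liouville closed, $\omega$-free, newtonian $H$-fields in the terminology of [2]. We use the following facts.

(i) Every pre-$H$-field has an $H$-closed extension, and every embedding between $H$-closed fields is elementary [2, Section 16.2].

(ii) The field $\mathcal M(\log s,\log\log s,\dots)$ is an $\omega$-free $H$-field. It embeds over $\mathcal M$ into every $H$-closed extension of $\mathcal M$ [2, Section 11.7].

(iii) Every $\omega$-free $H$-field has an $H$-closed extension, its Newton–Liouville closure, that embeds over it into every $H$-closed extension [2, Section 14.5].

(iv) Some Hardy field $\mathcal H\supset\mathcal M$ is $H$-closed. Indeed, every maximal Hardy field is $H$-closed [3]. One may also use the Hardy field of transseries differentially algebraic over $\mathcal M$, constructed in [12].

By (i), the system is solvable in an $H$-closed extension $K$ of $\mathcal M$. By (ii) and (iii), some $H$-closed extension of $\mathcal M$ embeds over $\mathcal M$ into both $K$ and $\mathcal H$. Both embeddings are elementary, so the system is solvable in $\mathcal H$. □

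The last lemma of this section will produce (P1) and (P2). We put $0\log0:=0$.

**Lemma 3.3.** Let $f_1,\dots,f_m$ be real analytic on a connected open neighborhood of a compact set $Q\subset\mathbb R^p$. There is a constant $c$ such that, for every $y\in Q$, some $\zeta\in\mathbb R^p$ satisfies
$$\big|\nabla f_j(y)\cdot\zeta-f_j(y)\log|f_j(y)|\big|\le c\,|f_j(y)|,\qquad j=1,\dots,m.\tag{3.3}$$

*Proof.* Discard the functions that vanish identically, and apply resolution of singularities [6, Corollary 4.9] to the product of the others. This gives a proper surjective analytic map $\sigma$ from a manifold onto the neighborhood, such that the pulled-back product is locally a monomial times a nonvanishing analytic function. The same is then true of each factor. So, in suitable local coordinates,
$$f_j(\sigma(z))=z^{\alpha_j}e_j(z),\qquad e_j(z)\ne0 .$$

In such a chart, put $\ell(z):=(z_k\log|z_k|)_k$ and $\zeta:=d\sigma(z)\ell(z)$. With $y=\sigma(z)$, the chain rule gives
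$$\nabla f_j(y)\cdot\zeta=f_j(y)\log|f_j(y)|+f_j(y)\Big(\frac{\nabla e_j(z)\cdot\ell(z)}{e_j(z)}-\log|e_j(z)|\Big).$$
This holds off the coordinate hyperplanes, and hence everywhere by continuity. The bracket is bounded on compact subsets of the chart. Finitely many such subsets cover the compact set $\sigma^{-1}(Q)$. □

## 4 Local solutions

This section proves local existence for differential equations whose control must satisfy a fixed point condition. Let $U\subset\mathbb R^e$ be any nonempty compact convex polytope, and let $v_0\in\mathbb R^b$. Let $F=(F_1,\dots,F_b)$ and $P_1,\dots,P_m$ be polynomials in $(v,u)\in\mathbb R^b\times\mathbb R^e$ with coefficients in $\mathcal C$. We use maximum norms.

**Assumption 4.1.** For some $\delta_0>0$ there is a continuous map $G:[0,\delta_0]\times\mathbb R^b\times U\to U$ such that
$$G(\tau,v,u)=u\quad\Longrightarrow\quad P_l(\tau,v,u)\ge0\ \text{ for all } l.$$

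**Theorem 4.1.** Under Assumption 4.1, there are $\delta>0$ and $C^1$ functions $v:(0,\delta]\to\mathbb R^b$ and $u:(0,\delta]\to U$ such that $v(0+)=v_0$ and
$$v'=F(\tau,v,u),\qquad P_l(\tau,v,u)\ge0\quad(l=1,\dots,m)\qquad\text{on }(0,\delta].$$

We first rewrite the problem. Decreasing $\delta_0$ if necessary, choose $R$ such that $|F|\le R$ for $\tau\in[0,\delta_0]$, $|v-v_0|\le1$ and $u\in U$. Put
$$W:=[-R-1,R+1]^b,\qquad v=v_0+\tau w,\qquad \partial:=\tau\frac d{d\tau}.$$
It suffices to solve
$$w+\partial w=F(\tau,v_0+\tau w,u),\qquad P_l(\tau,v_0+\tau w,u)\ge0\ \ \forall\,l,\qquad (w,u)\in W\times U.\tag{4.1}$$

Introduce vectors of indeterminates $y^j=(w^j,u^j)$, $j\ge0$, where $y^j$ stands for $\partial^j(w,u)$. On the polynomial ring $\mathcal R:=\mathcal C[y^0,y^1,\dots]$ define the derivation
$$\partial f:=\tau\frac{\partial f}{\partial\tau}+\sum_{j\ge0}y^{j+1}\cdot\nabla_{y^j}f.\tag{4.2}$$
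With $w=w^0$, $u=u^0$ and $\partial w=w^1$, the system (4.1) becomes a finite set of equations and inequalities for elements of $\mathcal R$.

**Lemma 4.1.** Suppose that Assumption 4.1 holds, and let $\mathcal A\subset\mathcal R$ be finite. There is a constant $c$ with the following property. For every sufficiently small $\tau>0$, there are real vectors $y^0,y^1,\dots$ and a number $\varepsilon>0$ such that (4.1) holds at the point $(\tau,y^0,y^1,\dots)$, and at this point
$$\big|\partial f+\varepsilon f\log|f|\big|\le c\,\varepsilon|f|\qquad\forall\,f\in\mathcal A.\tag{4.3}$$

*Proof.* Choose $k\ge1$ such that the elements of $\mathcal A$ involve only $\tau,y^0,\dots,y^{k-1}$. Let $y=(y^0,\dots,y^k)$ range over the compact convex set
$$B:=(W\times U)\times\big([-1,1]^{b+e}\big)^k .$$
Take $\delta_1>0$ smaller than all the radii of convergence involved. Apply Lemma 3.3 on $[0,\delta_1]\times B$ to the elements of $\mathcal A$ together with all coordinate functions, including $\tau$. Let $c$ be the resulting constant, and let $Z(\tau,y)$ be the set of all $\zeta$ satisfying (3.3).

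The sets $Z(\tau,y)$ are nonempty and convex, and their graph is closed. The inequalities for the coordinate functions show that these sets are bounded by a constant $c'$. They also show that the $\tau$-component of $\zeta$ satisfies
$$|\zeta_\tau-\tau\log\tau|\le c\,\tau .$$

Fix $\tau\le\min(\delta_0,\delta_1)$ so small that $\tau(R+1)\le1$ and $-\log\tau>c+c'$. Then $\zeta_\tau<0$ and $|\tau\zeta/\zeta_\tau|\le1$ for all $\zeta\in Z(\tau,y)$. Define
$$\widehat Z(y):=\{\tau\zeta/\zeta_\tau:\ \zeta\in Z(\tau,y)\}.$$
This set is a perspective image of a convex set, so it is convex. It is nonempty, and its graph over $B$ is compact.

Write $\eta^j=(\eta_w^j,\eta_u^j)$ for the $y^j$-component of $\eta\in\widehat Z(y)$. Consider the correspondence
$$y\ \longmapsto\ \Big\{\big((F-\eta_w^0,\ G),\ \eta^0,\dots,\eta^{k-1}\big):\ \eta\in\widehat Z(y)\Big\},$$
where $F$ and $G$ are evaluated at $(\tau,v_0+\tau w^0,u^0)$. It maps $B$ into $B$, has nonempty convex values, and has a closed graph. By Kakutani's theorem there are $y\in B$ and $\eta\in\widehat Z(y)$ such that
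$$w^0=F-\eta^0_w,\qquad u^0=G,\qquad y^{j+1}=\eta^j\quad(0\le j<k).$$
Set $y^j:=0$ for $j>k$. These relations and Assumption 4.1 give (4.1).

Finally, write $\eta=-\varepsilon\zeta$, where $\zeta\in Z(\tau,y)$ and $\varepsilon:=-\tau/\zeta_\tau>0$. Since $\eta_\tau=\tau$ and $\eta^j=y^{j+1}$ for $j<k$, formula (4.2) gives
$$\partial f=\nabla f\cdot\eta=-\varepsilon\,\nabla f\cdot\zeta\qquad\forall\,f\in\mathcal A.$$
Now (4.3) follows from (3.3). □

**Lemma 4.2.** Under Assumption 4.1, the system (4.1) has a solution in a pre-$H$-field extension of $\mathcal M$, where $\partial=-\tau^{-1}D$.

*Proof.* We take two successive ultraproducts, because the constant in Lemma 4.1 depends on $\mathcal A$.

Let ${}^*\mathbb R$ be an ultrapower of $\mathbb R$ along a nonprincipal ultrafilter on $\mathbb N$. Let $O^*$ be its ring of finite elements, those bounded in absolute value by a real number. Fix a finite set $\mathcal A\subset\mathcal R$, and apply Lemma 4.1 along a sequence $\tau\downarrow0$. Evaluation at the resulting points defines a ring homomorphism $\chi_{\mathcal A}:\mathcal R\to{}^*\mathbb R$, which sends $\tau$ to a positive infinitesimal. The numbers $\varepsilon$ define a positive element $\varepsilon_{\mathcal A}$. The relations (4.1) hold under $\chi_{\mathcal A}$. Since $c$ is a real number, (4.3) gives
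$$\chi_{\mathcal A}(\partial f)+\varepsilon_{\mathcal A}\,\chi_{\mathcal A}(f)\log|\chi_{\mathcal A}(f)|\ \in\ \varepsilon_{\mathcal A}\,\chi_{\mathcal A}(f)\,O^*\qquad\forall\,f\in\mathcal A .$$

Next choose an ultrafilter on the set of finite subsets of $\mathcal R$ that contains $\{\mathcal A:f\in\mathcal A\}$ for every $f\in\mathcal R$. Let $(L,O,\log)$ be the corresponding ultrapower of $({}^*\mathbb R,O^*,\log)$. By Łoś's theorem, $L$ is an ordered field and $O$ is a convex subring. Moreover, for $z\in L\setminus\{0\}$,
$$\begin{aligned}
z\preceq1&\ \Longrightarrow\ z\log|z|\preceq1,\\
z\prec1&\ \Longrightarrow\ 1\prec\log|z|,\\
z>O&\ \Longrightarrow\ \log z>O .
\end{aligned}\tag{4.4}$$
The families $(\chi_{\mathcal A})$ and $(\varepsilon_{\mathcal A})$ define a homomorphism $\chi:\mathcal R\to L$ and an element $\varepsilon>0$ of $L$. The relations (4.1) hold under $\chi$, and
$$\chi(\partial f)+\varepsilon\,\chi(f)\log|\chi(f)|\in\varepsilon\,\chi(f)\,O\qquad\text{for every } f\in\mathcal R.\tag{4.5}$$

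By (4.5), $\chi(f)=0$ implies $\chi(\partial f)=0$. Hence $\partial$ induces a derivation on the domain $\chi(\mathcal R)$, and on its fraction field $K\subset L$. Give $K$ the order inherited from $L$ and the convex subring $O\cap K$.

Every nonzero element of $\mathcal C$ has the form $a\tau^j(1+\tau f)$ with $a\in\mathbb R\setminus\{0\}$ and $f\in\mathcal C$. Here $0<\chi(\tau)\prec1$ and $\chi(f)\in O$. So $\chi$ induces an embedding of $\mathcal M$ into $K$ that respects the order, the relation $\preceq$ and $\partial$. We identify $\mathcal M$ with its image.

Applying (4.5) to the numerator and denominator of $z\in K\setminus\{0\}$, we get
$$\frac{\partial z}{z}\in-\varepsilon\big(\log|z|+O\big).\tag{4.6}$$
Put $D:=-\tau\partial$. If $z>O$, then (4.4) and (4.6) give $\partial z<0$, so $Dz>0$. This is (P1).

If $f\preceq1$ and $0\ne g\prec1$ in $K$, then (4.4) and (4.6) give
$$\partial f\preceq\varepsilon\prec\frac{\partial g}{g}.$$
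Multiplying by $-\tau$ yields (P2). Thus $K$ is a pre-$H$-field extension of $\mathcal M$, and $(\chi(w^0),\chi(u^0))$ solves (4.1) in $K$. □

*Proof of Theorem 4.1.* The system (4.1) consists of finitely many differential polynomial equations and inequalities over $\mathcal M$. By Lemmas 4.2 and 3.2, it has a solution $(w,u)$ in a Hardy field containing $\mathcal M$. Representatives of these germs are $C^1$ and satisfy (4.1) on some interval $(0,\delta]$. Put $v:=v_0+\tau w$. Then $v'=w+\partial w=F(\tau,v,u)$, and $v(0+)=v_0$ because $w$ is bounded. □

## 5 Existence of Markov equilibria

We first prove the main theorem, and then show by two examples that it fails for smooth data and under constraints.

**Theorem 5.1.** Under Assumption 3.1, the game (2.1) has a Markov perfect equilibrium. It can be chosen continuously differentiable in time outside a closed countable subset of $[0,T]$. In particular, every finite game with constant transition and reward rates has a Markov perfect equilibrium.

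*Proof.* Let $U$ be the product of simplices from Section 3. Write (3.1) as $v'=F(\tau,v,u)$. Define
$$P_{i,x,a_i}(\tau,v,u):=h_i\big(\tau,x,v_i,u(x)\big)-h_i\big(\tau,x,v_i,(a_i,u_{-i}(x))\big),$$
so that (3.2) reads $P_{i,x,a_i}\ge0$. These functions are polynomials in $(v,u)$. By Assumption 3.1, just to the right of any $\tau_0\in[0,T)$ their coefficients are convergent power series in $\tau-\tau_0$.

Let $G$ be Nash's map [16]:
$$G_{i,x,a_i}:=\frac{u_i(a_i|x)+(-P_{i,x,a_i})^+}{1+\sum_{a\in A_i(x)}(-P_{i,x,a})^+}.$$
It is continuous with values in $U$, and its fixed points satisfy $P_{i,x,a_i}\ge0$ for all $i,x,a_i$. So Assumption 4.1 holds. By Theorem 4.1, for every $\tau_0<T$ and every value $v(\tau_0)$, the equation $v'=F$ and the inequalities (3.2) have a $C^1$ solution $(v,u)$ on some interval $(\tau_0,\tau_0+\delta]\subset(0,T]$, with $v(\tau_0+)=v(\tau_0)$.

We join these solutions by transfinite recursion, starting from $\tau_0=0$ and $v(0)=g$. If $\tau_\alpha<T$, use a local solution to continue up to some $\tau_{\alpha+1}>\tau_\alpha$. At a limit ordinal $\alpha$, put $\tau_\alpha:=\sup_{\beta<\alpha}\tau_\beta$. The solution constructed so far satisfies
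$$v(\tau)=g+\int_0^\tau F(\sigma,v(\sigma),u(\sigma))\,d\sigma,$$
and $|F|\le c(1+|v|)$ for a constant $c$. By Gronwall's inequality, $v$ is bounded and Lipschitz, with constants depending only on the game. Hence $v$ extends to $\tau_\alpha$, and the integral equation remains valid there. The value $u(\tau_\alpha)$ may be chosen arbitrarily, as may $u(0)$.

The intervals $(\tau_\alpha,\tau_{\alpha+1})$ are disjoint and nonempty, so the recursion reaches $T$ at a countable ordinal. The set of all the points $\tau_\alpha$ is closed and countable. Off this set, $u$ is $C^1$ and (3.1)–(3.2) hold. Lemma 3.1(a) completes the proof. □

In the two examples, actions take the values $\pm1$, and a mixed action is identified with its mean. We put $\operatorname{Sgn}z:=\{\operatorname{sgn}z\}$ for $z\ne0$, and $\operatorname{Sgn}0:=[-1,1]$. We repeatedly use the fact that a Lipschitz function has derivative zero almost everywhere on its zero set.

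The first example is modeled on a paradox of Benardete [4]. At each of infinitely many stages, with no first one, an oscillator is set in motion exactly when it is still at rest.

**Theorem 5.2.** There is a game with two players, three states, at most two actions per player in each state, and transition and reward rates of class $C^\infty$ in time, which has no Markov equilibrium for the uniform initial distribution.

*Proof.* Let $T=1$. For $k\ge1$, put
$$I_k:=(4^{-k},\,2\cdot4^{-k}),\qquad J_k:=(2\cdot4^{-k},\,4^{-k+1}).$$
Choose nonnegative $C^\infty$ functions $m(\tau)$ and $\kappa(\tau)$ that are positive exactly on $\bigcup_kI_k$ and $\bigcup_kJ_k$, respectively. With $m_k:=\int_{I_k}m$, require
$$\int_0^1(m+\kappa)\,d\tau\le\frac1{100},\qquad\sum_{l>k}m_l\le\frac{m_k}{100}\quad\forall\,k.$$
Sums of bump functions with sufficiently fast decreasing heights have these properties.

The states are $0,1,2$. State $0$ is absorbing, with a single action for each player and no rewards. All terminal rewards are zero. In states $1$ and $2$, player 1 chooses $a$ and player 2 chooses $b$. The data are as follows.

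| | state 1 | state 2 |
|---|---|---|
| rate to the other nonabsorbing state | $m(1+a)/2$ | $m(1+a)/2$ |
| rate to state 0 | $m(1-a)/2+\kappa(1-b)$ | $m(1-a)/2$ |
| $r_1$ | $mb+\kappa(1-b)$ | $-mb$ |
| $r_2$ | $m(ab-\tfrac12)$ | $mab$ |

Suppose that a Markov equilibrium exists. By Lemma 3.1(b), it satisfies (3.1)–(3.2) almost everywhere. Let $\alpha_x,\beta_x$ be the mean actions of the two players in state $x$. Put
$$X:=v_1(\cdot,1),\qquad Y:=v_1(\cdot,2),\qquad Z:=v_2(\cdot,1),\qquad \rho:=|X|+|Y|.$$
Since the $v_i$ are expected remaining rewards,
$$|v_1|\le\frac1{50},\qquad |v_2(\tau,\cdot)|\le\frac32\int_0^\tau m.\tag{5.1}$$

*The intervals $I_k$.* Here (3.2) gives
$$\alpha_1\in\operatorname{Sgn}Y,\qquad\alpha_2\in\operatorname{Sgn}X,\qquad\beta_x\in\operatorname{Sgn}\alpha_x .$$
Equation (3.1) becomes
$$X'=m(\beta_1+Y^+-X),\qquad Y'=m(-\beta_2+X^+-Y),\qquad Z'=m\big(|\alpha_1|-\tfrac12+\epsilon\big),\tag{5.2}$$
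where $|\epsilon|\le0.03$ by (5.1).

If $Y=0\ne X$, then $Y'=m(-\operatorname{sgn}X+X^+)\ne0$. Hence such times form a null set. The same holds for the times with $X=0\ne Y$. Where $XY\neq0$, we have $\beta_1=\operatorname{sgn}Y$ and $\beta_2=\operatorname{sgn}X$, and these terms cancel in $\rho'$. Therefore
$$|\rho'|\le2m\rho\qquad\text{almost everywhere on }I_k.\tag{5.3}$$
By Gronwall's inequality, $\rho$ is either everywhere positive or identically zero on the closure of $I_k$.

In the first case, $Y\ne0$ and hence $|\alpha_1|=1$ almost everywhere. In the second case, (5.2) gives $\beta_1=0$, and hence $\alpha_1=0$, almost everywhere. At the left end of $I_k$ we have $|Z|\le0.015\,m_k$, by (5.1). Across $I_k$, the function $Z$ rises by at least $0.47\,m_k$ in the first case and falls by at least that much in the second. So at the right end of $I_k$, we have $Z>0$ in the first case and $Z<0$ in the second.

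*The intervals $J_k$.* Here $\beta_1\in\operatorname{Sgn}Z$, and
$$X'=\kappa(1-\beta_1)(1-X),\qquad Y'=0,\qquad Z'=-\kappa(1-\beta_1)Z .$$
Thus $Z$ keeps its sign. In the first case $\beta_1=1$, and $\rho$ stays constant and positive. In the second case $\beta_1=-1$, and $X$ rises from zero to a positive value.

In both cases $\rho>0$ at the right end of $J_k$. The right end of $J_{k+1}$ is the left end of $I_k$, so the first case occurs for every $k$. Consequently $\rho$ is constant on every $J_k$, and (5.3) holds almost everywhere on $(0,1)$. Since $\rho(0)=0$, Gronwall's inequality gives $\rho\equiv0$. This is a contradiction. □

We now return to constant data and add one constraint of the kind studied in [9].

**Theorem 5.3.** There is a game with three players, two states, at most two actions per player in each state, constant data, and one expected-cost constraint satisfying the uniform Slater condition, which has no constrained Markov equilibrium for its given initial state.

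*Proof.* Let $T=1$, $\eta=10^{-6}$ and $\kappa=10^{-8}$. The game starts in state $1$. State $0$ is absorbing, with a single action for each player and no rewards or costs. In state $1$, player $i$ chooses $a_i\in\{-1,1\}$, and the process jumps to $0$ at the rate
$$q(a):=3+\eta-\frac{a_1+a_2}2-(1+\eta)a_3\ \in[1,6].$$
Players 1 and 2 have reward rate $a_3$ in state $1$, and no terminal reward. Player 3 has the cost and reward
$$C:=P(\xi_1=1)+\kappa\,\mathbb E\int_0^1(1-a_1a_2)I_{\{\xi_t=1\}}\,dt,\qquad V_3:=C-\mathbb E\int_0^1\frac{a_1+a_2}2I_{\{\xi_t=1\}}\,dt,$$
where actions are averaged as in (2.2). The constraint is $C\le d:=e^{-3-\eta}$.

If player 3 always plays $-1$, then $C\le e^{-3-2\eta}+2\kappa<d$, whatever the others do. This is the uniform Slater condition.

Suppose that a constrained Markov equilibrium exists, with mean actions $\alpha_i(\tau)$ in state $1$. Against the Markov policies of the others, the attainable pairs $(V_3,C)$ form a convex set, by [9, Lemma 4.1 and Theorem 4.1(c)]. Separation and the Slater condition give a multiplier $\lambda\ge0$ such that player 3's policy maximizes $V_3-\lambda C$ over all policies, and
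$$\lambda(C-d)=0.\tag{5.4}$$
Put $\mu:=1-\lambda$. In state $1$, the criterion $V_3-\lambda C$ has terminal reward $\mu$ and reward rate $-(a_1+a_2)/2+\mu\kappa(1-a_1a_2)$.

Apply Lemma 3.1(b), using this criterion for player 3, and let $v_i$ be the values in state $1$. No player's reward rate depends on that player's own action. Hence $\alpha_i\in\operatorname{Sgn}v_i$. Also $v_1=v_2$, since these functions solve the same linear equation.

Write $q=q(\alpha(\tau))$, and define
$$E(\tau):=\exp\int_0^\tau q,\qquad\theta(\tau):=\int_0^\tau E,\qquad\Theta:=\theta(1)\ge1 .$$
Regard $E$, $X:=Ev_1$ and $Y:=Ev_3$ as functions of $\theta$. Then $(X,Y)(0)=(0,\mu)$, and
$$\frac{dX}{d\theta}=\alpha_3,\qquad\frac{dY}{d\theta}=-\frac{\alpha_1+\alpha_2}2+\mu\kappa(1-\alpha_1\alpha_2),\qquad\frac{dE}{d\theta}=q.\tag{5.5}$$

Almost everywhere on $\{X=0\}$ we have $\alpha_3=0$, and hence $Y=0$. On $\{X\ne0\}$ we have $dY/d\theta=-\operatorname{sgn}X$. So almost everywhere on that set, $Y\ne0$ and $dX/d\theta=\operatorname{sgn}Y$. It follows that $|X|+|Y|$ has derivative zero almost everywhere. Thus
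$$|X|+|Y|\equiv|\mu|.$$

*Case $\mu=0$.* Then $X=Y=0$, and (5.5) gives $\alpha_3=0$ and $\alpha_1=-\alpha_2$ almost everywhere. Hence $q=3+\eta$ and $1-\alpha_1\alpha_2\ge1$. Therefore $P(\xi_1=1)=d$ and $C>d$, which violates the constraint.

*Case $\mu\ne0$.* Then $X\ne0$ and $\alpha_1\alpha_2=1$ almost everywhere, so $C=\exp(-\int_0^1q\,d\tau)$. The point $(x,y):=(X,Y)/\mu$ travels round the square $|x|+|y|=1$. It visits $(0,1)$, $(1,0)$, $(0,-1)$, $(-1,0)$ in this order, and covers each side at constant speed in $\theta$-time $|\mu|$.

Put $H:=\mu-Y+(1+\eta)X$. Then $H(0)=0$ and $dH/d\theta=3+\eta-q$. Integration by parts gives
$$\log\frac Cd=\int_0^\Theta\frac{dH}{E}=\frac{H(\Theta)}{E(\Theta)}+\int_0^\Theta\frac{Hq}{E^2}\,d\theta=\mu\int\big[(1-y+x)+\eta x\big]\,d\nu.\tag{5.6}$$
Here $\nu$ is the probability measure on $[0,\Theta]$ with density $q/E^2\ge e^{-12}$ and an atom of mass $1/E(\Theta)$ at $\Theta$.

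We claim that the last integral is positive. If $\Theta\le2|\mu|$, its integrand is positive on $(0,\Theta]$. Suppose that $\Theta>2|\mu|$. The function $1-y+x$ is nonnegative, and it is at least $1$ when $\theta/|\mu|\in[\frac12,\frac52]$ modulo $4$. These values of $\theta$ fill at least $4/9$ of $[0,\Theta]$. Since $\Theta\ge1$, the integral is at least $\frac49e^{-12}-\eta>0$. This proves the claim.

By (5.6), $C-d$ has the sign of $\mu$. If $\mu>0$, the constraint is violated. If $\mu<0$, then $\lambda>1$ and $C<d$, contrary to (5.4). All cases are impossible. □

**Remark 5.1.** The last proof also shows why Theorem 5.1 is hard to reach by approximation. Consider the unconstrained games with constant data in which player 3 maximizes $V_3-(1-\mu)C$. In every Markov equilibrium, the quantity $\mathbb E\int_0^1(1-a_1a_2)I_{\{\xi_t=1\}}dt$ is zero if $\mu\ne0$, and positive if $\mu=0$. So the set of equilibrium occupation measures does not have a closed graph as a function of the data.

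## 6 Conclusion

Finite continuous-time stochastic games on a finite horizon have Markov perfect equilibria whenever their data are piecewise analytic in time, and in particular when the data are constant. Existence can fail for $C^\infty$ data. It can also fail for constant data once a single expected-cost constraint is imposed, although the corresponding problem with one controller has an optimal Markov policy [9]. The existence proof is not constructive, and the exceptional set of times that it gives is countable but not shown to be finite. Infinite state spaces are not covered.
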